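# Limits of Stepsize Control in Fejer Algorithms with Round-Robin Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**—A linear function is minimized over an intersection of convex sets by alternating gradient steps with round-robin projections. The solution is assumed to be nondegenerate and to lie on a smooth edge of positive dimension. A number, called the index, is assigned to each eigenvector of the reduced Hessian. If the index is positive for an eigenvector with a nonresonant eigenvalue, then, from any point of a ball touching the solution, every sequence of sufficiently small steps leaves an error of order at least $1/k$ at every iteration. Harmonic steps attain this order. If all indices are negative, then every initial point near the solution admits steps that give linear convergence. The sign of the index is found explicitly for two active constraints whose normals form an acute angle. Both cases occur in Nurminski's test problem with cylindrical constraints.

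**Keywords:** Fejer processes, sequential projection, stepsize control, lower bounds, linear convergence.

## INTRODUCTION

Gradient methods that project onto one constraint at a time were studied by Nurminski [1–3] as Fejer processes with attractants. Since steps satisfying the divergent series condition give slow convergence, an adaptive rule was developed in [1, 3]. In [1] it was tested, with round-robin projections, on the minimization of a linear function over an intersection of cylinders. The observed rate was linear, and its justification was left open.

This paper asks whether, for a given problem, *any* choice of steps can produce linear convergence. We consider nondegenerate solutions at which at least two constraints are active, but fewer than the dimension of the space. Apart from borderline and resonant cases, the local answer is determined by the sign of an index built from the normals and curvatures of the active constraints.

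In the positive case, no sequence of small steps improves on the rate $1/k$ from a ball of initial points touching the solution (Theorem 1). This holds even if the steps are chosen with full knowledge of the problem. The classical harmonic steps are then optimal in order (Theorem 2). In the negative case, steps tailored to the problem and to the initial point give linear convergence (Theorem 3).

For the test problem of [1], the lower bound holds on an open set of objective vectors for every edge dimension. In three variables we find the exact threshold between the two cases (Theorem 5).

## 1. BASIC CONCEPTS AND NOTATION

We write $xy$ for the inner product in $E=\mathbb R^n$ and $\Pi_V$ for the projection onto a closed convex set $V$, and we put $t^\pm=\max\{\pm t,0\}$. Consider the problem

$$\min cx,\qquad x\in X=V_1\cap\dots\cap V_M,$$

where the $V_j$ are closed and convex and $a=-c$ is a unit vector. The algorithm is

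$$x^{k+1}=\Pi_{V_{j_k}}(x^k+\lambda_ka),\qquad j_k=1+k\bmod M,\qquad \lambda_k\ge0. \tag{1}$$

Put $\pi_k=\|x^k+\lambda_ka-x^{k+1}\|$. Any $M$ consecutive iterations form a *sweep*. Linear convergence to $x^*$ means that $\|x^k-x^*\|=O(q^k)$ for some $q<1$.

Let $x^*$ be a solution, and let $\mathcal A=\{j:x^*\in\partial V_j\}$. The following conditions are assumed throughout.

**Condition A1.** The number $m=|\mathcal A|$ satisfies $2\le m\le n-1$. For $j\in\mathcal A$, the signed distance $g_j$ to $\partial V_j$, positive outside $V_j$, is of class $C^\infty$ near $x^*$.

**Condition A2.** The unit normals $n_j=\nabla g_j(x^*)$, $j\in\mathcal A$, are linearly independent, and $a=\sum_{j\in\mathcal A}\mu_jn_j$ with all $\mu_j>0$.

Let $N$ be the span of these normals, $T=N^\perp$, and $G_j=\nabla^2g_j(x^*)$. Note that $G_jn_j=0$. For $j\notin\mathcal A$, put $n_j=0$ and $G_j=0$.

**Condition A3.** The reduced Hessian $H=\Pi_T\sum_{j\in\mathcal A}\mu_jG_j|_T$ has least eigenvalue $h_1>0$.

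Near $x^*$, the equations $g_j=0$, $j\in\mathcal A$, define a manifold $\Gamma\subset X$, called the *edge*. Let $p(x)$ be the point of $\Gamma$ nearest to $x$. Define $r(x)$, $v(x)\in T$, and $y(x)\in N$ by

$$r(x)=\|x-p(x)\|,\qquad v(x)=\Pi_T(p(x)-x^*),\qquad n_jy(x)=g_j(x),\quad j\in\mathcal A.$$

Their values at $x^k$ are denoted by $r_k$, $v^k$, $y^k$. The pair $(y,v)$ is a smooth local coordinate system with differential $(\Pi_N,\Pi_T)$ at $x^*$. In it $\Gamma=\{y=0\}$, and $\|y\|$ and $r$ are of the same order.

The restriction of $cx$ to $\Gamma$ has a critical point at $x^*$ with Hessian $H$. In the coordinates $v$, its gradient field is therefore $F(v)=Hv+O(\|v\|^2)$.

Replacing the active sets by their tangent half-spaces gives the *tangent process* in $N$:

$$\pi_k=\big(n_{j_k}(y^k+\lambda_ka)\big)^+,\qquad y^{k+1}=y^k+\lambda_ka-\pi_kn_{j_k}. \tag{2}$$

Its iterations are nonexpansive in $y^k$ and positively homogeneous in $(y^k,\lambda_k)$. For both (1) and (2), put

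$$\ell_k=\lambda_k+\pi_k,\qquad s_k=\ell_k(\|y^k\|+\ell_k),\qquad w^k=-\pi_k\Pi_TG_{j_k}y^{k+1}.$$

Then $\|w^k\|\le Cs_k$. Here and below, $C$ and $\kappa$ are positive constants that do not depend on the trajectory and may change from line to line.

A finite segment of (2) is called a *path*. Its *drift* is $D=\sum w^k$, and its *size* is $S=\sum s_k$.

**Definition 1.** A *cycle* is a path that consists of whole sweeps, ends at its starting point, and has a nonzero step. The *index* of $e\in T$ is

$$\sigma(e)=\inf_{\text{cycles}}\frac{eD}{\sum\lambda_k^2}.$$

**Definition 2.** An eigenvalue of $H$ is *nonresonant* if it is not a sum of two or more eigenvalues of $H$, with repetitions allowed.

The least eigenvalue is always nonresonant.

## 2. PRELIMINARY RESULTS

### 2.1. Earlier Results on the Convergence Rate

Rate estimates for cyclic and random constraint projection in strongly monotone variational inequalities were obtained in [4]. The lower bounds for projection algorithms in [5] rely on a large number of constraints, whereas here the problem is fixed.

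The closest results concern incremental gradient methods for finite sums. In [6] the rate $O(1/k)$ is proved for harmonic steps. It is also shown there, along a subsequence, that steps chosen independently of the summands cannot improve this rate in the worst case. In [7] the step is constant and the order of the summands is optimized. This gives linear convergence in dimension one, while a drift of constant sign gives a polynomial lower bound for a particular multidimensional problem. Quadratic drifts of constant sign are also a known obstruction to local controllability (see [8]).

We use the same kind of obstruction, but for all small step sequences at once, and we prove a converse. We know of no earlier criterion of this kind for process (1).

### 2.2. Estimates near the Edge

**Lemma 1.** *Let $x^k$, $x^k+\lambda_ka$, and $x^{k+1}$ lie within a sufficiently small distance $\nu$ of $x^*$. Then $\pi_k$ and $y^{k+1}$ differ by $O(\nu\ell_k)$ from the values given by one iteration of* (2) *from $y^k$. The corresponding differences in $w^k$ and $s_k$ are $O(\nu s_k)$. Moreover,*

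$$v^{k+1}=v^k-\lambda_kF(v^k)+w^k+O(\nu s_k), \tag{3}$$

$$\|v^{k+1}\|\le(1-h_1\lambda_k/2)\|v^k\|+Cs_k. \tag{4}$$

**Proof.** Let $j=j_k$ and $\bar x=x^k+\lambda_ka$. If $j\notin\mathcal A$, then $\pi_k=0$ and the terms containing $\pi_k$ below are absent. Otherwise $\pi_k=(n_jy(\bar x))^+$ and $\bar x=x^{k+1}+\pi_k\nabla g_j(x^{k+1})$. The comparison with (2) follows from

$$y(\bar x)=y^k+\lambda_ka+O(\nu\lambda_k)=y^{k+1}+\pi_kn_j+O(\nu\pi_k).$$

The map $v$ vanishes on $x^*+N$ near $x^*$, so $v''(x^*)$ vanishes on $N\times N$. Expanding $v(\bar x)$ at $x^k$ and at $x^{k+1}$, we obtain

$$v^{k+1}=v^k+\lambda_kv'(x^k)a-\pi_kv'(x^{k+1})\nabla g_j(x^{k+1})+O(\nu\ell_k^2).$$

On $\Gamma$, the differential $v'$ annihilates normal vectors. Hence the smooth maps $v'(x)a+F(v(x))$ and $v'(x)\nabla g_j(x)$ vanish on $\Gamma$. Their derivatives at $x^*$ in a direction $y\in N$ are $0$ and $\Pi_TG_jy$. These maps are therefore equal to $O(\nu\|y(x)\|)$ and $\Pi_TG_jy(x)+O(\nu\|y(x)\|)$, respectively. This proves (3), and (4) follows from Condition A3. ∎

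For a sweep from $x$ to $x^+$, put $r=r(x)$, $r_+=r(x^+)$, $\Lambda=\sum\lambda_k$, and $\Delta=\sum\pi_k$.

**Lemma 2.** *Let $\|x^0-x^*\|$ and $\bar\lambda=\sup\lambda_k$ be sufficiently small. Then:*

(i) *$\|x^k-x^*\|^2\le C(\|x^0-x^*\|^2+\bar\lambda)$ for all $k$;*

(ii) *every sweep satisfies $r_+^2\le r^2-\kappa\Lambda r-\kappa\Delta^2+C\Lambda^2$;*

(iii) *on every segment that starts at iteration $i$,*

$$\sup r_k\le C(r_i+\sup\lambda_k),\qquad \sum s_k\le C\Big(r_i^2+\sum\lambda_k^2\Big);$$

(iv) *for every sufficiently large $K$, there is $q\in(0,1)$ such that $r\le K\Lambda$ implies $r_+\le qK\Lambda$.*

*Assertions* (ii)–(iv) *also hold for process* (2)*, with $r=\|y\|$ and without smallness assumptions.*

**Proof.** Let $x$ be near $x^*$ and $p=p(x)$. The vector $x-p$ lies in the span of the $\nabla g_j(p)$, and the projection of $a$ onto this span has coefficients close to $\mu_j$. By convexity, $t_j=\nabla g_j(p)(x-p)\le\operatorname{dist}(x,V_j)$. Writing $t_j=2t_j^+-|t_j|$ gives the first inequality in

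$$a(x-p)\le-\kappa r+C\max_j\operatorname{dist}(x,V_j),\qquad a(p-x^*)\le-\kappa\|p-x^*\|^2. \tag{5}$$

The second follows from Condition A3.

For $z\in X$, the Fejer property of projections gives

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2+2\lambda_ka(x^k-z)+\lambda_k^2-\pi_k^2.$$

A sweep stays within $\Lambda+\Delta$ of its initial point $x$. It visits every set, so $\operatorname{dist}(x,V_j)\le\Lambda+\Delta$. Summation over the sweep yields

$$\|x^+-z\|^2\le\|x-z\|^2+2\Lambda a(x-z)+3\Lambda(\Lambda+\Delta)-\Delta^2/M.$$

Apply (5) and absorb the terms $\Lambda\Delta$ into the squares. For $z=p$ we obtain (ii). For $z=x^*$ we obtain

$$\|x^+-x^*\|^2\le(1-\kappa\Lambda)\|x-x^*\|^2+C\Lambda^2.$$

One iteration increases the distance to any point of $X$ by at most $\lambda_k$. Hence (i) follows by induction, and the trajectory stays in the region where the local estimates apply. We also have $r_{k+1}\le r_k+\lambda_k$ and $\pi_k\le r_k+\lambda_k$.

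By (ii), a sweep can increase $r$ only if $r\le C\Lambda$. This gives the first bound in (iii). Summing (ii), with the last sweep completed by zero steps, we find that

$$\sum(\lambda_kr_k+\ell_k^2)\le C\Big(r_i^2+\sum\lambda_k^2\Big).$$

It remains to bound $\sum\pi_kr_k$. Take $b\in N$ with $bn_j=1$ for $j\in\mathcal A$. Put $\phi_k=by^k+C_1r_k$, where $C_1$ is so large that $\phi_k\ge r_k$. By Lemma 1, $0\le\phi_{k+1}\le\phi_k+C\lambda_k-\pi_k/2$. Squaring gives

$$\pi_kr_k\le\phi_k^2-\phi_{k+1}^2+C(\lambda_kr_k+\ell_k^2),$$

and summation proves (iii).

The right-hand side of (ii) is convex in $r$. For $r\le K\Lambda$ it is thus at most $\max\{C,K^2-\kappa K+C\}\Lambda^2$, which proves (iv). For process (2), the same arguments apply with $p=0$. ∎

Applying (iii) to many repetitions of a cycle shows that

$$S\le C\sum\lambda_k^2\quad\text{on every cycle.} \tag{6}$$

### 2.3. Stability of the Tangent Process

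The next estimate does not depend on the length of the paths. This will allow us to pass from cycles to arbitrarily long trajectories of (1).

**Lemma 3.** *Let two paths $y^k$ and $\tilde y^k$ have the same steps and indices $j_k$, and let their initial points be at distance $\varepsilon$. If all $\|y^k\|$, $\|\tilde y^k\|$, and $\lambda_k$ are at most $R$, then*

$$\|D-\tilde D\|+|S-\tilde S|\le C\varepsilon R.$$

**Proof.** Put $P_jd=d-(n_jd)n_j$ for $j\in\mathcal A$. Let $L(d)$ be the supremum of the lengths of the polygonal lines $d,\ P_{i_1}d,\ P_{i_2}P_{i_1}d,\dots$ over all finite index sequences. Then $L(d)\le C\|d\|$. This fact is known (see [9]), and we include a proof by induction on $m$, the case $m=1$ being clear.

We may take $d\in N$. Cut the index sequence into shortest blocks containing all $m$ indices, and a remainder. By induction, a block or remainder that starts at $d$ has length at most $C\|d\|$.

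Suppose that a block decreases $\|d\|^2$ by $\delta^2$. Each of its moves then has length at most $\delta$. While only indices from a set $\mathcal I$ have been used, the displacement from $d$ is at most twice the norm of the projection of $d$ onto $\operatorname{span}\{n_i:i\in\mathcal I\}$. The first use of a new index $j$ therefore gives

$$|n_jd|\le\delta+C\max_{i\in\mathcal I}|n_id|.$$

Taking the indices in order of appearance, we get $\|d\|\le C\delta$. Thus every block contracts the norm by a fixed factor, and the bound on $L$ follows.

Now let $d^k=\tilde y^k-y^k$. For $j_k\in\mathcal A$ we have $\tilde\pi_k-\pi_k=\theta_kn_{j_k}d^k$ with $\theta_k\in[0,1]$, so $d^{k+1}$ lies between $d^k$ and $P_{j_k}d^k$. The function $L$ is convex, and $L(P_jd)\le L(d)-\|P_jd-d\|$. Hence $L(d^{k+1})\le L(d^k)-\|d^{k+1}-d^k\|$, and

$$\sum|\tilde\pi_k-\pi_k|=\sum\|d^{k+1}-d^k\|\le C\varepsilon. \tag{7}$$

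Next, cut the paths into pieces on which $KR\le\sum\lambda_k\le(K+1)R$, and a remainder with a smaller sum. Since the normals are independent, on each of these

$$\sum_{k:\,j_k=j}\pi_k=\mu_j\sum_k\lambda_k+O(R),\qquad j\in\mathcal A,$$

and the same holds for $\tilde\pi_k$. Fix $K$ so large that all these sums are positive on every full piece. Then $\sum\ell_k\le CR$ on each piece and on the remainder.

If $\pi_k>0$, then $n_{j_k}d^{k+1}\le0$. If $\tilde\pi_k>0$, then $n_{j_k}d^{k+1}\ge0$. On a full piece, every $|n_jd^k|$ is thus bounded by the variation of $d^k$ over that piece, and $\|d^k\|$ is at most $C$ times this variation. On the remainder, $\|d^k\|\le\varepsilon$. By (7),

$$\sum\ell_k\|d^k\|\le C\varepsilon R.$$

The lemma follows by summing the inequalities

$$\|w^k-\tilde w^k\|+|s_k-\tilde s_k|\le C\big(R|\tilde\pi_k-\pi_k|+\ell_k\|d^k\|\big).\qquad∎$$

## 3. ATTAINABLE CONVERGENCE RATES

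The lower bound uses a function of the form $\psi(v)-Q_k(y)$. Its first term is supplied by a classical linearization argument (see [10]).

**Lemma 4.** *Let $He=he$ with $h$ nonresonant. Near $0\in T$, there is a $C^2$ function $\psi$ with $\psi(0)=0$, $\nabla\psi(0)=e$, and $\nabla\psi\,F=h\psi$.*

**Proof.** In an eigenbasis of $H$, the operator $\phi\mapsto\nabla\phi\,Hv-h\phi$ multiplies each monomial of degree at least two by a nonzero number. Correcting $ev$ degree by degree, we obtain a polynomial $\phi$ for which $Z=\nabla\phi\,F-h\phi$ vanishes at $0$ to any prescribed order.

Let $\Phi_t$ be the flow of $-F$. Near $0$ we have $\|\Phi_t(v)\|\le\exp(-h_1t/2)\|v\|$, and the first two derivatives of $\Phi_t$ are $O(\exp(Ct))$. If the prescribed order is large enough, then

$$\psi=\lim_{t\to\infty}\exp(ht)\,\phi\circ\Phi_t=\phi-\int_0^\infty\exp(ht)\,Z\circ\Phi_t\,dt$$

converges in $C^2$ and has the required value and gradient at $0$. Differentiating $\psi\circ\Phi_t=\exp(-ht)\psi$ at $t=0$ completes the proof. ∎

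The second term is a storage function in the sense of Willems [11].

**Lemma 5.** *If $\sigma(e)>0$, there are $\eta>0$ and functions $Q_k:N\to\mathbb R$ such that*

$$|Q_k(y)|\le C\|y\|^2,\qquad |Q_k(y)-Q_k(\tilde y)|\le C\|y-\tilde y\|(\|y\|+\|\tilde y\|), \tag{8}$$

*and every iteration of* (2) *satisfies*

$$ew^k+Q_k(y^k)-Q_{k+1}(y^{k+1})\ge\eta s_k. \tag{9}$$

**Proof.** Consider a path from $y$ to $y'$. Put $\Sigma=\sum\lambda_k^2$, and take $R>\max\{\|y\|,\|y'\|\}$. Let $B_R$ be the closed ball of radius $R$ about $0$ in $N$. The steps of the path define a nonexpansive map that takes $y$ to $y'$, and hence $B_R$ into $B_{3R}$.

Complete the last sweep by zero steps. Then append sweeps with $\Lambda=\theta R$, where $\theta\le1/2$ is a small positive constant. By Lemma 2(ii), such a sweep decreases $r^2$ by at least $\kappa\theta R^2/4$ if $r\ge R/2$. If $r<R/2$, it ends in $B_R$. A fixed number of these sweeps therefore maps $B_{3R}$ into $B_R$.

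By Brouwer's theorem, the extended step sequence generates a cycle that starts in $B_R$. Its appended part has drift $O(R^2)$ by Lemma 2(iii). By the same assertion and Lemma 3, the drift of its original part differs from $D$ by $O(R(R+\sqrt\Sigma))$. Consequently,

$$eD\ge\sigma(e)\Sigma-CR(R+\sqrt\Sigma)\ge\tfrac12\sigma(e)\Sigma-CR^2.$$

Let $R$ decrease to $\max\{\|y\|,\|y'\|\}$ and use $S\le C(\|y\|^2+\Sigma)$. We obtain constants $\eta,K>0$ such that every path satisfies

$$eD\ge2\eta S-K\|y\|^2-K\|y'\|^2. \tag{10}$$

Define

$$Q_k(y)=\sup\{\eta S-eD-K\|y'\|^2\}$$

over all paths that start from $y$ at iteration $k$, including the empty path. Prefixing one iteration to a path proves (9).

The empty path gives the value $-K\|y\|^2$. By (10), any path gives at most $K\|y\|^2-\eta S$. This proves the first bound in (8) and shows that only paths with $\eta S\le2K\|y\|^2$ need be considered. Since $\Sigma\le S$, Lemma 2(iii) bounds all steps and iterates of such a path by $C\|y\|$. Apply the same steps to $\tilde y$. Lemma 3 and nonexpansiveness give

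$$Q_k(y)\le Q_k(\tilde y)+C\|y-\tilde y\|(\|y\|+\|\tilde y\|).$$

Interchanging $y$ and $\tilde y$ proves (8). ∎

**Theorem 1.** *Let Conditions* A1–A3 *hold. Let $e$ be a unit eigenvector of $H$ with a nonresonant eigenvalue $h$ and with $\sigma(e)>0$. Then there are $\delta,\bar\lambda,C>0$ such that, for every $x^0$ with $\|x^0-x^*-\delta e\|<\delta$ and every sequence $\lambda_k\in[0,\bar\lambda]$, process* (1) *satisfies*

$$\|x^k-x^*\|\ge\Big(Ck+\frac4{e(x^0-x^*)}\Big)^{-1},\qquad k=0,1,\dots \tag{11}$$

**Proof.** By Lemma 2(i), Lemma 1 applies at all iterations, with $\nu$ as small as desired when $\delta$ and $\bar\lambda$ are small. By (3), $\|v^{k+1}-v^k\|=O(\nu\ell_k)$. Taylor's formula, (3), and Lemma 4 give

$$\psi(v^{k+1})=(1-h\lambda_k)\psi(v^k)+ew^k+O(\nu s_k).$$

By Lemma 1 and (8), inequality (9) holds for process (1) up to an error $O(\nu s_k)$. Also, $\lambda_kQ_k(y^k)=O(\nu s_k)$. Put $\Psi_k=\psi(v^k)-Q_k(y^k)$. For small $\nu$, since $s_k\ge\lambda_k^2$,

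$$\Psi_{k+1}\ge(1-h\lambda_k)\Psi_k+(\eta-C\nu)s_k\ge\Psi_k-h\lambda_k\Psi_k+\frac\eta2\lambda_k^2\ge\Psi_k-\frac{h^2}{2\eta}\Psi_k^2. \tag{12}$$

The last bound does not involve the step.

We have $\Psi_k=e(x^k-x^*)+O(\|x^k-x^*\|^2)$. For small $\nu$, this gives $\Psi_k\le2\|x^k-x^*\|\le\eta/h^2$. The condition on $x^0$ means that $\|x^0-x^*\|^2<2\delta e(x^0-x^*)$. Hence $\Psi_0\ge e(x^0-x^*)/2>0$ for small $\delta$.

Since $1-t\ge1/(1+2t)$ on $[0,1/2]$, it follows from (12) by induction that $\Psi_k>0$ and $1/\Psi_{k+1}\le1/\Psi_k+h^2/\eta$. This proves (11). ∎

By (5), feasible iterates also satisfy $cx^k-cx^*\ge\kappa\|x^k-x^*\|^2$. Their objective error is thus of order at least $k^{-2}$.

Theorem 1 covers the adaptive rule of [1] with $\lambda_0\le\bar\lambda$ and any other parameters. The bound on the steps holds automatically for trajectories that stay sufficiently close to $x^*$. Indeed, $a$ is parallel to none of the active normals, so $\lambda_k\le C\|x^{k+1}-x^k\|$ there.

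The order of (11) cannot be improved.

**Theorem 2.** *Let Conditions* A1–A3 *hold, and let $\lambda_k=\alpha/(k+k_0)$ with $\alpha>2/h_1$. If $k_0$ is sufficiently large and $x^0$ is sufficiently close to $x^*$, then $\|x^k-x^*\|=O(1/k)$.*

**Proof.** Fix a large $K$. By Lemma 2(ii), a sweep with $r>K\Lambda$ satisfies $r_+\le r-\kappa\Lambda/4$. Since $\sum\lambda_k=\infty$, there are arbitrarily late sweeps with $r\le K\Lambda$. The ratio of consecutive values of $\Lambda$ tends to $1$, so this inequality eventually persists by Lemma 2(iv).

Thus $r_k$ and $\ell_k$ are $O(1/k)$, and (4) becomes

$$\|v^{k+1}\|\le\Big(1-\frac{\alpha h_1}{2(k+k_0)}\Big)\|v^k\|+O(k^{-2}).$$

Since $\alpha h_1/2>1$, induction gives $\|v^k\|=O(1/k)$. Finally, $\|x^k-x^*\|\le r_k+C\|v^k\|$. ∎

We turn to the converse. Its hypothesis concerns both $e$ and $-e$ for every eigenvector $e$.

**Theorem 3.** *Let Conditions* A1–A3 *hold, and let $\sigma(e)<0$ for every eigenvector $e$ of $H$. Then, for every $\bar\lambda>0$ and every $x^0$ sufficiently close to $x^*$, there are steps $\lambda_k\in[0,\bar\lambda]$ for which process* (1) *converges linearly to $x^*$.*

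**Proof.** We begin as in Brammer's criterion for controllability with one-sided controls [12]. The vectors $\exp(-tH)D$, where $t\ge0$ and $D$ is the drift of a cycle, generate $T$ as a convex cone. Otherwise some nonzero $z\in T$ has a nonnegative product with all of them. Let $h$ be the least eigenvalue whose eigenspace contains a nonzero component $e$ of $z$. Multiplying by $\exp(ht)$ and letting $t\to\infty$ gives $eD\ge0$ for all cycles, contrary to $\sigma(e)<0$.

Let $B$ be the closed unit ball of $T$. Represent the vectors of a basis of $T$, and their negatives, in this cone. We obtain cycles with drifts $D_1,\dots,D_I$, times $t_1\ge\dots\ge t_I\ge t_{I+1}=0$, and continuous functions $\beta_i:B\to[0,\infty)$ such that

$$\sum_{i=1}^I\beta_i(b)\exp(-t_iH)D_i=b,\qquad b\in B.$$

After cyclic shifts, all these cycles begin with the set $V_1$.

Take a large integer $J$ and then a small $\varepsilon>0$. Constants in $O(\cdot)$ will be independent of $J$, $\varepsilon$, and $b$, while those in $O_J(\cdot)$ may depend on $J$. Let $\|x^0-x^*\|\le\varepsilon^3$. For $i=1,\dots,I$ in turn, perform:

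- a *burst*, in which the steps of the $i$th cycle, multiplied by $\varepsilon\sqrt{\beta_i(b)}$, are repeated $J$ times;
- a *pause* of whole sweeps, whose steps do not depend on $b$, are at most $\varepsilon^3$, and have sum $t_i-t_{i+1}$.

All these steps are $O(\varepsilon)$. By Lemma 2(iii), $r_k\le K\varepsilon$ for a large constant $K$ independent of $J$. Take the corresponding $q$ from Lemma 2(iv). Finish with a *tail* of sweeps, independent of $b$, with $\Lambda=\varepsilon,\varepsilon q,\varepsilon q^2,\dots$

In the tail, $r\le K\Lambda$ at every sweep, so $r_k$ and $\ell_k$ tend to zero geometrically. The process thus converges linearly to a point of $\Gamma$. Its coordinate $v^\infty(b)$ is continuous in $b$, since only finitely many steps depend on $b$ and the iterations are nonexpansive.

We now estimate $v^\infty(b)$. Lemma 2(iii) gives $\sum s_k=O_J(\varepsilon^2)$, and then (4) gives $\|v^k\|=O_J(\varepsilon^2)$. Lemma 1 therefore applies with $\nu=O_J(\varepsilon)$, and

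$$v^{k+1}=\exp(-\lambda_kH)v^k+w^k+O_J(\varepsilon s_k+\varepsilon^3\lambda_k).$$

With $\tau_k=\sum_{l>k}\lambda_l$, it follows that

$$v^\infty(b)=\sum_k\exp(-\tau_kH)w^k+O_J(\varepsilon^3).$$

By Lemma 2(iii), each pause and the tail contribute $O(\varepsilon^2)$ to this sum.

During the $i$th burst, $\tau_k=t_i+O_J(\varepsilon)$. By Lemma 1, the quantities $y^k$ and $\pi_k$ differ by $O_J(\varepsilon^2)$ from those of the path (2) with the same start and steps. The sum of the $w^k$ over the burst therefore differs by $O_J(\varepsilon^3)$ from the drift of that path. Comparing that path with the scaled and repeated cycle by Lemma 3, we find that its drift is $J\varepsilon^2\beta_i(b)D_i+O(\varepsilon^2)$. Altogether,

$$\frac{v^\infty(b)}{J\varepsilon^2}=b+O(1/J)+O_J(\varepsilon).$$

For large $J$ and small $\varepsilon$, all steps are at most $\bar\lambda$, and the continuous map $b\mapsto b-v^\infty(b)/(J\varepsilon^2)$ takes $B$ into itself. By Brouwer's theorem it has a fixed point. There $v^\infty(b)=0$, so the limit of the process is $x^*$. ∎

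## 4. COMPUTATION OF THE INDEX

In this section we assume that $\gamma_j=an_j>0$ for all $j\in\mathcal A$. This holds, in particular, when the normals form acute angles. Since $m\ge2$, we also have $\gamma_j<1$.

**Lemma 6.** *Every cycle satisfies*

$$\sum\lambda_k^2\le C\sum\pi_k^2,\qquad 2\sum\gamma_{j_k}\pi_k\,ay^{k+1}=\sum(1-\gamma_{j_k}^2)\pi_k^2. \tag{13}$$

**Proof.** Extend the cycle periodically. Some $\pi_k$ is positive, and after that iteration $\max_{j\in\mathcal A}n_jy\ge0$. Iterations with $\pi_k=0$ preserve this inequality, so it holds throughout the cycle.

Given $k$, choose $j\in\mathcal A$ with $n_jy^k\ge0$. After the next visit to $j$ we have $n_jy\le0$. Hence $\gamma_j\lambda_k\le\pi_k+\dots+\pi_{k+M-1}$, which gives the inequality in (13).

The function $\|y\|^2-(ay)^2$ is unchanged by a step along $a$. Since $\pi_kn_{j_k}y^{k+1}=0$, a projection increases it by $2\gamma_{j_k}\pi_kay^{k+1}-(1-\gamma_{j_k}^2)\pi_k^2$. Summation over the cycle gives the identity. ∎

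The lemma shows that a zero index is a borderline case. Fix the normals and $a$. The index is an infimum of linear functions of the mixed curvatures $-\Pi_NG_je\in N\cap n_j^\perp$, $j\in\mathcal A$. It is thus concave in them, and it is finite by (6). By (13), it is positive when they equal $\gamma_j(a-\gamma_jn_j)$. It therefore vanishes only on the boundary of a convex cone.

### 4.1. Two Active Constraints

**Theorem 4.** *Let $\mathcal A=\{1,2\}$ and $\rho=n_1n_2\in(0,1)$. For $e\in T$, put*

$$t_1=-\mu_1\,eG_1n_2,\qquad t_2=-\mu_2\,eG_2n_1.$$

*If $t_1>\rho t_2$ and $t_2>\rho t_1$, then $\sigma(e)>0$. If $t_1<\rho t_2$ or $t_2<\rho t_1$, then $\sigma(e)<0$.*

**Proof.** Write $y=\alpha_1n_1+\alpha_2n_2$. For $\{i,j\}=\{1,2\}$ we have $\gamma_j=\mu_j+\rho\mu_i$. Put

$$\xi_j=\mu_j\alpha_i-\mu_i\alpha_j=-\xi_i,\qquad K_j=\frac{t_j}{\mu_1\mu_2\gamma_j},\qquad \omega_j=\frac{\rho\gamma_j}{\gamma_i}\in(0,1).$$

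The numbers $K_i-\omega_jK_j$ and $t_i-\rho t_j$ have the same sign.

Steps along $a$ do not change $\xi_j$. Call a projection *effective* if $\pi_k>0$. An effective projection with index $j$ moves $\xi_j$ from a value $\zeta$ to $\xi=\zeta+\delta$, where $\delta=\mu_i\pi_k$. After it, $\alpha_j=-\rho\alpha_i$ and $\xi=\gamma_j\alpha_i$. Its contribution to $eD$ is therefore $K_j\delta\xi$.

If the preceding effective projection had index $i$, and $\Lambda$ is the sum of the steps since then, these formulas give

$$\xi=\omega_j\zeta+\Lambda\mu_i\gamma_j\ge\omega_j\zeta. \tag{14}$$

If it had index $j$, it left $n_iy=(1-\rho^2)\zeta/\gamma_j$. The intervening visit to $i$ was not effective and $\gamma_i>0$, so $\zeta\le0$ in this case.

Suppose first that $K_i<\omega_jK_j$. Start just after a visit to $i$, with $n_iy=0$ and $\xi_i=1$. With zero steps, the projection with index $j$ gives $\xi_j=-\omega_j$. By (14), a suitable positive step at the next visit to $i$ restores $\xi_i=1$. This cycle has $eD=(1-\omega_j)(K_i-\omega_jK_j)<0$, so $\sigma(e)<0$.

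Now suppose that $K_i>\omega_jK_j$ for both orders of the indices. Then $K_1,K_2>0$. For $t\in[0,1]$,

$$2K_j(1-t)+K_it^2\ge K_i\big((t-\omega_i)^2+1-(1-\omega_i)^2\big),$$

with strict inequality if $t<1$. We can therefore choose numbers $L_j$ such that

$$K_i\big(1-(1-\omega_i)^2\big)<L_j<\min_{0\le t\le1}\big(2K_j(1-t)+K_it^2\big). \tag{15}$$

In particular, $0<L_j<2K_j$.

After an effective projection with index $j$, record the value $W=K_j(\xi^-)^2+L_j(\xi^+)^2$. Let $W_0$ be the preceding recorded value. We show that

$$Z=2K_j\delta\xi+W_0-W\ge\kappa\delta^2,$$

using the identity $2\delta\xi=\xi^2-\zeta^2+\delta^2$.

1. *The preceding effective index is $j$.* Then $\zeta\le0$ and $W_0=K_j\zeta^2$, so $Z=K_j\delta^2-(L_j-K_j)(\xi^+)^2$. Here $\xi^+\le\delta$ and $L_j<2K_j$.

2. *It is $i$, and $\zeta\ge0$.* Then $W_0=K_i\zeta^2$. With $t=\zeta/\xi$, we have $Z=\xi^2(2K_j(1-t)+K_it^2-L_j)$. Use (15) and $\xi\ge\delta$.

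3. *It is $i$, and $\zeta<\xi\le0$.* Then $W_0=L_i\zeta^2$ and $Z=K_j\delta^2-(K_j-L_i)\zeta^2$. By (14), $\delta\ge(1-\omega_j)|\zeta|$. By (15), $K_j-L_i<K_j(1-\omega_j)^2$.

4. *It is $i$, and $\zeta<0<\xi$.* Then $\delta=\xi+|\zeta|$ and $Z\ge(2K_j-L_j)\xi^2+L_i\zeta^2$.

The bound holds in each case. Summing it over a cycle gives $eD\ge\kappa\sum\pi_k^2$, and $\sigma(e)>0$ by Lemma 6. ∎

### 4.2. The Test Problem with Cylindrical Constraints

Problem (17) of [1] is

$$\min cx,\qquad \sum_{i\ne j}x_i^2\le1,\quad j=1,\dots,n. \tag{16}$$

Fix $m$ with $2\le m\le n-1$. Write $a=-c=(a_1,\dots,a_m,b)$, where $b=(a_{m+1},\dots,a_n)$, and put $\bar a=(a_1+\dots+a_m)/(m-1)$. Assume that

$$0<a_j<\bar a\quad(j\le m),\qquad a_j>\bar a\quad(j>m). \tag{17}$$

**Theorem 5.** *Under* (17)*, problem* (16) *satisfies Conditions* A1–A3 *with $\mathcal A=\{1,\dots,m\}$, and the following assertions hold.*

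(i) *The conclusion of Theorem 1 holds for all $a$ in a neighborhood of any vector satisfying* (17) *with $a_1=\dots=a_m$.*

(ii) *For $m=2$, it holds whenever*

$$\rho<\frac{a_1}{a_2}<\frac1\rho,\qquad\text{where}\quad \rho=\frac{\|b\|^2}{(a_1+a_2)^2+\|b\|^2}.$$

(iii) *For $m=2$ and $n=3$, the conclusion of Theorem 3 holds whenever $a_1/a_2\notin[\rho,1/\rho]$.*

**Proof.** Let $f^j$ be the coordinate vectors. Put

$$\omega=\sqrt{(m-1)\bar a^2+\|b\|^2},\qquad u=\bar a/\omega,\qquad x^*=(u,\dots,u,b/\omega).$$

By (17), $x^*$ is feasible and exactly the first $m$ constraints are active. For $j\le m$, direct calculation gives

$$n_j=x^*-uf^j,\qquad \mu_j=\omega(1-a_j/\bar a)>0,\qquad G_jx=x-x_jf^j-(n_jx)n_j.$$

Also $\sum\mu_j=\omega$, $x^*n_j=1$, and $n_in_j=1-u^2\in(0,1)$ for $i\ne j$. The normals are thus independent, and $x^*$ is optimal.

Every $x\in T$ has $x_1=\dots=x_m$, and $xHx=\omega(\|x\|^2-x_1^2)$. This proves Condition A3. It also shows that the least eigenvalue belongs to the vector

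$$e=\big(1,\dots,1,-(m-1)\bar a\,b/\|b\|^2\big)\in T,$$

which is orthogonal to $\{x\in T:x_1=0\}$. That eigenvalue is nonresonant, and normalizing $e$ does not affect the sign of its index. For $y\in N$ we have $-eG_jy=y_j$.

If $n_jy=0$, then $y_j=x^*y/u$. Hence

$$eD=\frac1u\sum\pi_k\,x^*y^{k+1}.$$

If $a_1=\dots=a_m$, all the $\gamma_j$ coincide. Checking on the basis $\{n_i\}$ shows that then $x^*y=\gamma_j\,ay/\gamma_1^2$ for all $y\in N$ and $j\le m$. As $a$ approaches such a vector, this equality holds up to $o(1)\|y\|$. By (6) and (13), every cycle satisfies

$$u\,eD\ge\frac1{2\gamma_1^2}\sum(1-\gamma_{j_k}^2)\pi_k^2-o(1)S\ge(\kappa-o(1))\sum\lambda_k^2.$$

The constants are locally uniform in $a$. They depend only on $M$ and on positive lower bounds for $\mu_j$, $\gamma_j$, $1-\gamma_j$, and the eigenvalues of the Gram matrix of the normals. Thus $\sigma(e)>0$, which proves (i).

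For $m=2$ we have $n_1n_2=\rho$, $t_1=\mu_1u=a_2$, and $t_2=a_1$. Theorem 4 gives (ii).

For $n=3$, the space $T$ is spanned by $e$. Theorem 4 gives $\sigma(-e)<0$ always, and $\sigma(e)<0$ when $a_1/a_2\notin[\rho,1/\rho]$. This proves (iii). ∎

For example, in three variables the lower bound holds for $c$ proportional to $-(1,1,3)$, while linear convergence is attainable for $-(1,2,4)$. In the dimension $n=4$ used in [1], the lower bound holds near $-(1,1,3,3)$ and near $-(1,1,1,3)$.

The vector $c$ of the experiment is not reported in [1], and its solution may be a vertex, which Condition A1 excludes. Theorem 5 therefore does not contradict that experiment. It shows that the observed rate cannot be proved for problem (16) in general.

## CONCLUSIONS

Near a nondegenerate solution on a smooth edge, the geometry of the active constraints determines what stepsize control can achieve in the round-robin algorithm. A positive index at a nonresonant eigenvalue makes harmonic steps optimal in order, among all small steps, from a ball of initial points. When all indices are negative, suitable steps give linear convergence from every nearby point.

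The steps in Theorem 3 come from a fixed-point argument and depend on the problem and the initial point. Whether a practical adaptive rule can find such steps remains open. The cases in which the largest index is zero, or is positive only at resonant eigenvalues, are also not settled here.
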